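# How many concepts can be learned privately at once?

Claude

*Autonomous unpublished manuscript*

## Abstract

A single dataset is often used to learn many prediction tasks. Without privacy, the number of examples needed does not depend on the number $k$ of tasks. With differential privacy, the known bounds for general concept classes grow as $\sqrt k$. We show that every privately learnable class of binary concepts, finite or infinite, can be learned for any number of realisable tasks from a sample whose size is independent of $k$. As $\delta\to0$, we determine this sample size within a factor of two for every class, and with its exact leading constant for finite classes. For every $\delta$, we bound it by a polynomial in one geometric parameter of the class, with no dependence on the size of the class or its domain. This polynomial must be at least quadratic. In terms of the Littlestone dimension $\ell$, the worst-case cost is $2^{\Theta(\ell)}$.

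## 1 Introduction

Sensitive datasets rarely carry just one label. A hospital, for instance, records many diagnoses for each patient and may want a predictor for each of them. Suppose every label is given by some concept from a class $\mathcal C$. Without privacy, one sample of size proportional to the VC dimension of $\mathcal C$ serves all the tasks together, by uniform convergence.

Under differential privacy (DP), every released predictor is another opportunity to leak information about the same individuals. Bun, Nissim and Stemmer [8] posed the resulting *direct-sum problem*: how many examples are needed to learn $k$ concepts simultaneously and privately? They showed that the cost must grow with $k$ for every non-trivial class if privacy is pure or if learning is agnostic.

In the remaining case, realisable learning with approximate DP, the answer depends on the class. They removed the dependence on $k$ for point functions, and for parities under the uniform distribution. On the other hand, thresholds on a large enough domain need $\tilde\Omega(k^{1/3})$ examples. This leaves open which classes admit a sample size independent of $k$, and how large that sample must be.

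**Contributions** We answer the first question completely, and the second up to the factors below.

- In Theorem 1, we show that as $\delta\to0$, the cost of arbitrarily many tasks lies between one and two times $\Lambda_\alpha\log(1/\delta)/\epsilon$. Here $\Lambda_\alpha$ is a quantity that we call the *tail length* of the class. For finite classes the constant is exactly one, for all but countably many accuracy levels $\alpha$.
- In Theorems 2 and 3, we give polynomially matching bounds in the usual regime $\delta\ll1/n$. They imply that the dependence on $k$ can be removed exactly when the Littlestone dimension $\ell$ is finite, at a worst-case cost of $2^{\Theta(\ell)}$.
- In Theorem 4, we show that a polynomial gap is unavoidable in that regime. Some classes need a sample quadratic in their tail length.

### Related works

For one task, private learnability is equivalent to finite Littlestone dimension [1, 7]. The sample complexity is at most polynomial in this dimension [14], and in fact nearly linear [18]. Yu, Deng and Liu [20] characterise it through the growth of neighbourhoods of realisable samples. Composing $k$ such learners multiplies the cost by about $\sqrt k$. Dharangutte and Sanyal [11] study a different direct sum, in which the tasks occupy disjoint parts of the domain and their costs add up.

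The closest work is [8]. Its general learner uses $O(m+\sqrt k\,\mathrm{VC}(\mathcal C))$ examples, where $m$ is the cost of privately sanitising the symmetric differences of concepts. By [14], $m$ is finite for Littlestone classes, but the bound still diverges with $k$. On a finite domain one can avoid this by releasing the frequent labelled points, at a cost that grows with the domain. Our bounds involve neither $k$ nor any cardinality.

Our lower bounds combine two known arguments. The first uses group privacy to compare two labellings that differ only on a rare subpopulation, as in Lemma 1 of Sanyal, Hu and Yang [19]; see also Feldman [13]. The second is the hybrid argument of Boneh and Shaw [6], which [8] applied to thresholds using the connection between fingerprinting and privacy from [9].

Our upper bounds use the exponential mechanism [17] with an inverse-sensitivity score [2], truncated to a data-dependent list as in [3, 15]. The main work is to construct learning rules for which this list stays short, however large $k$ and $\mathcal C$ are.

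## 2 Theoretical results

Think of the set on which two concepts disagree as a subpopulation. If it contains fewer than about $\log(1/\delta)/\epsilon$ examples, a private learner with very many tasks must treat the two concepts alike. Ignoring one rare subpopulation costs little accuracy. However, a long tail of them can connect two concepts that are far apart. We show that the length of such tails governs the cost of private multi-learning.

### 2.1 Problem setup

Let $X$ be any set and let $\mathcal C\subseteq\{0,1\}^X$ contain at least two concepts. To avoid questions of measurability, distributions on $X$ have countable support. For such a distribution, write $d_D(f,g)=D(\{x:f(x)\ne g(x)\})$. Logarithms are natural.

A dataset $S\in(X\times\{0,1\}^k)^n$ has $n$ rows, and $\operatorname{dist}(S,S')$ is the number of rows in which $S$ and $S'$ differ. A dataset is *realisable* if each of its $k$ label columns is consistent with some concept.

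**Definition 1 (Approximate differential privacy [12]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$$
for all events $O$ and all datasets $S,S'$ at distance one, whether realisable or not.

**Definition 2 (Multi-learner [8]).** An $(\alpha,\beta)$-accurate $k$-learner receives rows $(x_i,c_1(x_i),\dots,c_k(x_i))$, with the $x_i$ drawn independently from $D$. It returns $h_1,\dots,h_k\in\{0,1\}^X$. For every $D$ and all $c_1,\dots,c_k\in\mathcal C$, it must satisfy
$$\mathbb P\Big[\max_j d_D(h_j,c_j)\le\alpha\Big]\ge1-\beta .$$
We write $N=N(\mathcal C,\alpha,\beta,\epsilon,\delta)$ for the least $n$ such that, **for every $k$**, there is such a learner that uses $n$ examples and is $(\epsilon,\delta)$-DP.

Throughout, $\alpha\in(0,1/2)$, $\beta,\delta\in(0,1)$ and $\epsilon>0$. Every $n\ge N$ also suffices, since a learner may ignore rows. Running a non-private learner on a random $\delta$-fraction of the rows gives $N=O(1/\delta)$ for any VC class, but offers no meaningful privacy. The question is therefore what can be done when $\delta\ll1/n$.

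### 2.2 Tail length and distortion

A finite set $K\subseteq\mathcal C$ is *$\eta$-connected* under $D$ if the graph joining $c,c'\in K$ whenever $d_D(c,c')\le\eta$ is connected. Its diameter and radius are
$$\operatorname{diam}_D(K)=\max_{c,c'\in K}d_D(c,c'),\qquad \operatorname{rad}_D(K)=\inf_{h\in\{0,1\}^X}\max_{c\in K}d_D(h,c).$$

**Definition 3 (Tail length and distortion).** The tail length $\Lambda_\alpha$ and the distortion $\Lambda$ of $\mathcal C$ are
$$\Lambda_\alpha=\sup\Big\{\frac1\eta:\operatorname{rad}_D(K)>\alpha\Big\},\qquad \Lambda=\sup\frac{\operatorname{diam}_D(K)}{\eta}.$$
Both suprema range over all $D$, all $\eta>0$, and all finite $K\subseteq\mathcal C$ that are $\eta$-connected under $D$.

In the language of metric geometry, $\Lambda<\infty$ says that the spaces $(\mathcal C,d_D)$ are uniformly disconnected [10], with a constant independent of $D$. At fixed accuracy, the two parameters are equivalent.

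**Lemma 1.** Let $v$ and $v^*$ be the VC dimension and the dual VC dimension of $\mathcal C$.

(a) $\max\{1,v,v^*-1\}\le\Lambda\le\Lambda_\alpha\le\Lambda/\alpha$.

(b) If $\eta<1/\Lambda_\alpha$, then every $\eta$-connected set has diameter at most $2\alpha\Lambda_\alpha\eta$.

| Notation | Description |
|---|---|
| $n,\ k$ | Number of examples and number of tasks |
| $N$ | Least sample size that suffices for every $k$ |
| $\alpha,\ \beta$ | Error and failure probability |
| $\epsilon,\ \delta$ | Privacy parameters |
| $\Lambda_\alpha,\ \Lambda$ | Tail length and distortion |
| $v,\ v^*,\ \ell$ | VC, dual VC and Littlestone dimensions |

*Table 1: Notation used in the paper.*

### 2.3 The cost of many tasks at small $\delta$

Our first result identifies the coefficient of $\log(1/\delta)$ in the sample complexity.

**Theorem 1.** For every class $\mathcal C$ and all fixed $\alpha,\beta,\epsilon$,
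$$\Lambda_\alpha\ \le\ \liminf_{\delta\to0}\frac{\epsilon N}{\log(1/\delta)}\ \le\ \limsup_{\delta\to0}\frac{\epsilon N}{\log(1/\delta)}\ \le\ 2\Lambda_\alpha .$$
If $\mathcal C$ is finite, the limit exists and equals $\Lambda_\alpha$ at every continuity point of the non-increasing function $\alpha\mapsto\Lambda_\alpha$.

**Proof sketch** For the lower bound, we take an $\eta$-connected set of radius greater than $\alpha$ and draw the targets from it at random. Accuracy forces the learner to distinguish the two ends of some edge. Privacy forbids this unless the subpopulation of that edge is well represented in the sample.

**Lemma 2.** Let $K\subseteq\mathcal C$ be finite with $\operatorname{rad}_D(K)>\alpha$, and fix a tree with vertex set $K$. For an edge $e=\{a,a'\}$, let $X_e=\{x:a(x)\ne a'(x)\}$. Draw $c_1,\dots,c_k$ independently and uniformly from $K$, and run an $(\epsilon,\delta)$-DP algorithm on a sample from $D$ with these labels. For each edge there is an event "$e$ is resolved", determined by the targets and the output, with the following properties.

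(a) If $d_D(h_j,c_j)\le\alpha$ for all $j$, then some edge is resolved.

(b) For every edge $e$ and every $s\ge0$,
$$\mathbb P[e\text{ is resolved and }X_e\text{ contains at most }s\text{ examples}]\le e^{\epsilon s}\Big(\frac{|K|^7}{k}+s\delta\Big).$$

For the upper bound, we merge all concepts that are connected through rare subpopulations of the sample. Each task is answered by a representative of its cluster. This rule takes few values on any Hamming ball of datasets, for every $k$. The next lemma makes such a rule private. It avoids the usual factor of two in the exponential mechanism, which matters for the leading constant.

**Lemma 3.** Let $F$ be a function on the realisable datasets of size $n$. Let $\gamma\in(0,1/4]$, $L\ge1$, and
$$\tau=\Big\lceil\frac1{\gamma\epsilon}\log\frac{L}{\min\{\gamma\epsilon,\beta/4\}}\Big\rceil .$$
Let $\rho\ge2\tau+\frac{\log(1/\delta)}{(1-2\gamma)\epsilon}$ be an integer. Suppose that, for every dataset $S$, the function $F$ takes at most $L$ values on the realisable datasets within distance $\rho$ of $S$. Then there is an $(\epsilon,\delta)$-DP algorithm that, on any realisable $S$, with probability at least $1-\beta/2$ outputs $F(S')$ for some realisable $S'$ with $\operatorname{dist}(S,S')\le2\tau$.

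The full proof of Theorem 1 is in Appendix A.1.

**An illustrative example** The distortion is often easy to bound. Below, we identify a concept with the set on which it equals one.

**Lemma 4.** (a) If $\mathcal C$ lies in an $\mathbb F_2$-vector space of functions of dimension $p$, then $\Lambda\le p$.

(b) Suppose that for every sequence of concepts $c_0,c_1,\dots$, the set $c_0\cap\dots\cap c_j$ shrinks for at most $p$ values of $j\ge1$. Then $\Lambda\le2p$.

Consider parities on $\mathbb F_2^p$. Lemmas 1 and 4 give $\Lambda_\alpha\le p/\alpha$. Conversely, put mass $\eta$, slightly above $\alpha/p$, on each basis vector, and put the remaining mass on the origin. The whole class is then $\eta$-connected and has radius at least $p\eta>\alpha$. Hence $\Lambda_\alpha=p/\alpha$, and distribution-free multi-learning of parities has
$$N=(1+o(1))\,\frac{p\log(1/\delta)}{\alpha\epsilon}\qquad\text{as }\delta\to0 .$$
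For an infinite example, part (b) gives $\Lambda\le2p+2$ for the affine subspaces of dimension at most $p$ in any vector space.

### 2.4 Independence of $k$ at a polynomial cost

The rule behind Theorem 1 pays for choosing among all ways of grouping its clusters, and the number of clusters can be exponential in $v$. This cost is negligible only when $\delta$ is very small. A different rule reduces it to a polynomial.

**Theorem 2.** For every class $\mathcal C$ and every $\epsilon\le1$,
$$\frac{1-\beta}{e^\epsilon/\Lambda_\alpha+\delta}\ \le\ N\ \le\ O\!\left(\frac{\Lambda^6\log^2(\Lambda/\alpha)}{\alpha^2\epsilon}+\frac{\Lambda^2}{\alpha\epsilon}\log\frac1{\beta\epsilon\delta}\right).$$
The implied constant is absolute, and the upper bound is attained by a proper learner.

**Proof sketch** Well-order the class and represent each cluster by its least element. Across all nearby datasets, these representatives come from one finite set. We summarise their mutual distances by the least short tuple of points that preserves them approximately, and then cluster a second time using this tuple. Few tuples can arise, and the tuple determines the answers to all $k$ tasks. Appendix A.2 gives the details.

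Next, we relate the distortion to the dimension that governs private learning of a single concept.

**Theorem 3.** If $\ell<\infty$, then $\Lambda\le2^{O(\ell)}$. If $\ell=\infty$, then $\Lambda=\infty$.

Consequently, for fixed $\alpha$, $\beta\le1/2$ and $\epsilon\le1$, the following are equivalent.

1. The Littlestone dimension of $\mathcal C$ is finite.
2. There is an $n$ such that, for every $k$, the class has an $(\alpha,\beta)$-accurate $k$-learner that uses $n$ examples and is $(\epsilon,1/(10n^2))$-DP.

The least such $n$, in the worst case over classes of Littlestone dimension $\ell$, is $2^{\Theta(\ell)}$.

By [1, 7], condition 1 is equivalent to private learnability. Thus, whenever one concept of a class can be learned privately, any number of them can be learned from a sample of fixed size.

### 2.5 A polynomial gap is necessary

In view of Theorem 1, one might expect $N$ to be nearly linear in $\Lambda$ also when $\delta$ is inverse polynomial. This is false.

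**Theorem 4.** For every sufficiently large integer $w$, there is a class with $w\le\Lambda\le4w$ such that $N\ge w^2/10$ whenever $\alpha<1/4$, $\beta\le1/2$, $\epsilon\le1$ and $\delta\le w^{-2}$.

**Proof sketch** The class contains exponentially many paths, all running through the same $w$ blocks of the domain. The learner must resolve an edge of every path, so some block is used by exponentially many paths. If that block contains few examples, the set of paths using it exposes one of those examples.

## 3 Future work

Three quantitative questions remain. First, the best exponent of $\Lambda$ in Theorem 2 lies between $2$ and $6$, and we have not determined it. Second, we do not know whether the factor of two in Theorem 1 is needed for infinite classes. Third, our lower bounds let $k$ grow without limit, so they do not show how many tasks it takes to reach the limiting cost.

Our learners are also purely information-theoretic. Efficient versions for structured classes, such as those in Lemma 4, would be of interest.

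## Appendix A: Proofs

We use Chernoff bounds, uniform convergence for VC classes, and the following standard results.

- **Sauer's lemma.** A class of VC dimension $v$ has at most $(n+1)^v$ patterns on $n$ points.
- **Packing [16].** For $0<\eta\le1$, a subset of $\mathcal C$ whose pairwise $d_D$-distances exceed $\eta$ has at most $e(v+1)(2e/\eta)^v$ elements.
- **Generalisation [5].** For an absolute constant $C_0$, let $n\ge C_0(v\log(1/\alpha)+\log(2/\beta))/\alpha$. With probability at least $1-\beta/2$, every two concepts that disagree on at most $\alpha n/2$ sample points are within distance $\alpha$ under $D$. This is the usual bound applied to the symmetric differences of concepts, whose VC dimension is $O(v)$.
- **Thresholds [1, Theorem 3].** If $\ell=\infty$, then for every $q$ there are $x_1,\dots,x_q\in X$ and $c_1,\dots,c_q\in\mathcal C$ with $c_i(x_j)=\mathbf 1\{i\le j\}$.
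- **Experts [4].** For $t\ge\ell\ge1$, there is a set of at most $(et/\ell)^\ell$ deterministic experts, each mapping a sequence $x_1,\dots,x_i$ to a bit. For every $c\in\mathcal C$ and all $x_1,\dots,x_t$, one of them outputs $c(x_1),\dots,c(x_t)$.

**Clusters.** For a dataset or tuple of points $S$, let $d_S(f,g)$ be the *number* of its points, with multiplicity, on which $f$ and $g$ disagree. For $r>0$, the *$r$-clusters* of $S$ are the connected components of the graph on $\mathcal C$ with edges $d_S(c,c')\le r$. Definition 3, applied to paths under the empirical distribution, gives
$$d_S(c,c')\le\Lambda r\quad\text{for all }c,c'\text{ in one }r\text{-cluster of }S.\tag{1}$$

Fix a well-ordering of $\mathcal C$. Let $\pi_r^S(c)$ be the least element of the $r$-cluster of $c$, and let $R_r(S)$ be the set of all these least elements.

If $\operatorname{dist}(S,S')\le\rho$, then $|d_S-d_{S'}|\le\rho$. So every $r$-cluster of $S$ lies inside an $(r+\rho)$-cluster of $S'$. The least element of the larger cluster is also least in its own smaller cluster, and therefore
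$$R_{r+\rho}(S')\subseteq R_r(S).\tag{2}$$
Distinct elements of $R_r(S)$ are more than $r$ apart. For $r\le n$, the packing bound gives
$$|R_r(S)|\le e(v+1)(2en/r)^v.\tag{3}$$

### A.1 Proof for Theorem 1

**Lower bound.** Let $K$ be $\eta$-connected under $D$, with radius greater than $\alpha$. Choose a spanning tree of $K$ with $D(X_e)\le\eta$ for every edge. Fix $\gamma\in(0,1)$ and set
$$n=\Big\lfloor\frac{(1-\gamma)\log(1/\delta)}{(1+\gamma)\epsilon\eta}\Big\rfloor,\qquad s=(1+\gamma)\eta n .$$
Then $e^{\epsilon s}\delta\le\delta^\gamma$. Each $X_e$ contains more than $s$ examples with probability at most $e^{-\gamma^2\eta n/3}$.

Suppose $N\le n$. Apply Lemma 2, take a union bound over the edges, and let $k\to\infty$. This gives
$$1-\beta\le|K|\big(e^{-\gamma^2\eta n/3}+s\delta^\gamma\big).$$
The right side tends to zero with $\delta$, so $N>n$ for all small $\delta$. Letting $\gamma\to0$ and taking the supremum of $1/\eta$ proves the lower bound.

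**The learning rule.** Assume $\Lambda_\alpha<\infty$, so that $v<\infty$. We choose $\eta\in(0,1)$, $\alpha'<\alpha$ and, for every dataset $S$, a map $\phi_S:\mathcal C\to\{0,1\}^X$. The map is constant on the $\eta n$-clusters of $S$ and satisfies
$$d_S(\phi_S(c),c)\le\alpha'n\quad\text{for all }c\in\mathcal C.\tag{4}$$

*General classes.* Take any $\eta<1/(2\Lambda_\alpha)$ and let $\phi_S=\pi^S_{\eta n}$. By Lemma 1(b), (4) holds with $\alpha'=2\alpha\Lambda_\alpha\eta<\alpha$.

*Finite classes.* Keep one point from each set of points that no concept distinguishes. This makes $X$ finite and does not increase the tail length. A learner for the smaller domain gives one for the original domain, by mapping each point to its representative. Now take any $\alpha'<\alpha$ and any $\eta<1/\Lambda_{\alpha'}$. Every $\eta n$-cluster has empirical radius at most $\alpha'$. Let $\phi_S$ send the cluster to a centre attaining its radius.

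In both cases, for realisable $S$ define
$$F(S)=(\phi_S(c_1),\dots,\phi_S(c_k)),$$
where $c_j$ is consistent with column $j$. The choice of $c_j$ does not matter, because all consistent concepts lie in one cluster.

**Counting its values.** Fix $\gamma\in(0,1/4]$ and set
$$n=\Big\lceil\frac{\log(1/\delta)}{(1-\gamma)(1-3\gamma)\epsilon\eta}\Big\rceil,\qquad\rho=\lfloor(1-\gamma)\eta n\rfloor .$$
Fix any dataset $S$, and let $S'$ range over the realisable datasets within distance $\rho$ of it.

We first count the maps $\phi_{S'}$. The $\eta n$-clusters of $S'$ are unions of $\gamma\eta n$-clusters of $S$. By (3), the latter number at most $M=e(v+1)(2e/(\gamma\eta))^v$. For general classes, $\phi_{S'}$ is determined by the partition into clusters, so there are at most $M^M$ possibilities. For finite classes, there are only finitely many maps from $\mathcal C$ to $\{0,1\}^X$. In either case, the count is at most a constant $M'$ independent of $n$ and $k$.

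We next account for the labels. Let $I$ be the set of rows on which $S$ and $S'$ agree. Any two concepts with $d_{S'}(c,c')>\eta n$ disagree on more than $\gamma\eta n$ rows of $I$. By Sauer's lemma, at most $(n+1)^{2v}$ sets of rows arise in this way. Put
$$q=\Big\lceil\frac{2v\log(n+1)}{\gamma\eta}\Big\rceil .$$
Since $(1-\gamma\eta)^q(n+1)^{2v}<1$, some sequence $J$ of $q$ rows from $I$ meets all these sets.

Let $c'_j$ be consistent with column $j$ of $S'$. Any concept consistent with column $j$ of $S$ on the rows $J$ agrees with $c_j'$ there. It is therefore within $d_{S'}$-distance $\eta n$ of $c'_j$, and has the same image under $\phi_{S'}$. Thus $F(S')$ is determined by $S$, $J$ and $\phi_{S'}$. It takes at most $L=M'n^q$ values, and $\log L=O(\log^2n)$ uniformly in $k$.

**Privacy and accuracy.** In Lemma 3 we now have $\tau=O(\log^2n)=o(\log(1/\delta))$. Also,
$$\rho\ge\frac{\log(1/\delta)}{(1-3\gamma)\epsilon}-1 .$$
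So the lemma applies once $\delta$ is below a threshold that does not depend on $k$. By (4), with probability at least $1-\beta/2$ every output hypothesis makes at most $\alpha'n+2\tau$ errors on its column.

The hypotheses lie in $\mathcal C$, or in a fixed finite set. Their disagreement sets with concepts therefore form a VC class. For large $n$, independent of $D$ and $k$, all true errors are within $(\alpha-\alpha')/2$ of the empirical ones with probability at least $1-\beta/2$. Since $2\tau/n\to0$, the learner is $(\alpha,\beta)$-accurate for all small $\delta$.

Letting $\gamma\to0$ gives $\limsup\epsilon N/\log(1/\delta)\le1/\eta$. For general classes, let $\eta\uparrow1/(2\Lambda_\alpha)$. For finite classes, let $\eta\uparrow1/\Lambda_{\alpha'}$ and then $\alpha'\uparrow\alpha$. ∎

### A.2 Proof for Theorem 2

**Lower bound.** Take $K$, $D$, $\eta$ and a spanning tree as in the lower bound of Appendix A.1, and let $n\ge N$. In the experiment of Lemma 2, let $E=X_e$ for the first resolved edge $e$ in a fixed order. Let $E=\emptyset$ if no edge is resolved.

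Some edge is resolved with probability at least $1-\beta$. By Lemma 2(b) with $s=0$, the set $E$ contains an example with probability at least $1-\beta-|K|^8/k$.

On the other hand, $E$ is a function of the targets and the output. If row $i$ is replaced by an independent copy, the resulting set is independent of $x_i$ and has mass at most $\eta$. Privacy therefore gives $\mathbb P[x_i\in E]\le e^\epsilon\eta+\delta$. Summing over $i$ and letting $k\to\infty$ yields
$$1-\beta\le n(e^\epsilon\eta+\delta).$$
Now let $\eta$ approach $1/\Lambda_\alpha$.

**Parameters.** For the upper bound, assume $\Lambda<\infty$ and set
$$\theta=\frac\alpha{8\Lambda},\qquad M=e(v+1)\Big(\frac{130e\Lambda^2}\alpha\Big)^v,\qquad m=\Big\lceil\frac{100\Lambda\log M}\alpha\Big\rceil,\qquad L=(M+1)^{v^*m}.$$
By Lemma 1(a), $\log L=O(\Lambda^4\log^2(\Lambda/\alpha)/\alpha)$. For a large absolute constant $C_1$, let
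$$\rho=\Big\lceil\frac{C_1}\epsilon\log\frac L{\beta\epsilon\delta}\Big\rceil,\qquad n=\Big\lceil\frac{64\Lambda^2\rho}\alpha\Big\rceil .$$
This $n$ has the claimed order and is large enough for the generalisation bound. The integer $\rho$ meets the requirement of Lemma 3 with $\gamma=1/4$. Moreover, $4\Lambda\rho\le\theta n/2$, and (3) gives $|R_\rho(S)|\le M$ for every dataset $S$.

**The learning rule.** Call a tuple $T\in X^m$ *good* for $S$ if, for all $a,b\in R_{2\rho}(S)$,
$$d_S(a,b)\le\theta n/2\ \Longrightarrow\ d_T(a,b)\le\theta m,\tag{5}$$
$$d_S(a,b)\ge\alpha n/4\ \Longrightarrow\ d_T(a,b)>\alpha m/8.\tag{6}$$

Good tuples exist. Indeed, draw $m$ points independently from $S$. A given pair violates (5) with probability at most $e^{-\theta m/6}$, and violates (6) with probability at most $e^{-\alpha m/32}$. At most one of the two premises holds for each pair. The total failure probability is thus at most $M^2e^{-\alpha m/(48\Lambda)}<1$.

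Well-order $X^m$, and let $T(S)$ be the least good tuple. Write $c\equiv_Sc'$ if $\pi^S_{2\rho}(c)$ and $\pi^S_{2\rho}(c')$ lie in the same $\theta m$-cluster of $T(S)$. These clusters are formed in the whole class $\mathcal C$, so they depend only on the tuple.

If $c\equiv_Sc'$, then by (1) their two representatives disagree on at most $\Lambda\theta m=\alpha m/8$ points of $T(S)$. By (6), they disagree on fewer than $\alpha n/4$ points of $S$. By (1), each concept is within $2\Lambda\rho$ of its representative. Hence
$$c\equiv_Sc'\ \Longrightarrow\ d_S(c,c')\le\alpha n/4+4\Lambda\rho.\tag{7}$$

For realisable $S$, let $F(S)_j$ be the least concept that is $\equiv_S$-equivalent to a concept consistent with column $j$.

**Counting its values.** Fix any dataset $S$, and let $S'$ range over the realisable datasets within distance $\rho$ of it. We proceed in three steps.

*Step 1: $T(S')$ takes at most $L$ values.* By (2), $R_{2\rho}(S')\subseteq R_\rho(S)$. For a given $S'$, whether $T$ is good therefore depends only on the matrix $(a(T_i))_{a\in R_\rho(S),\,i\le m}$. In particular, $T(S')$ is the least of all tuples with its matrix, so the matrix determines it. By Sauer's lemma for the dual class, each column has at most $(M+1)^{v^*}$ possible values. There are thus at most $L$ matrices.

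*Step 2: $S$ and $T(S')$ determine $\equiv_{S'}$.* For a concept $c$, put $a=\pi^{S'}_{2\rho}(c)$ and $b=\pi^S_{3\rho}(c)$. By (2), both belong to $R_{2\rho}(S')$. Both also lie in the $3\rho$-cluster of $c$ for $S$, which lies inside a $4\rho$-cluster of $S'$. So
$$d_{S'}(a,b)\le4\Lambda\rho\le\theta n/2 .$$
By (5), $a$ and $b$ lie in the same $\theta m$-cluster of $T(S')$. It follows that $c\equiv_{S'}c'$ if and only if $\pi^S_{3\rho}(c)$ and $\pi^S_{3\rho}(c')$ lie in the same $\theta m$-cluster of $T(S')$.

*Step 3: the labels add no further choices.* Let $S'$ and $S''$ be realisable and within distance $\rho$ of $S$. Let $c'_j$ and $c''_j$ be consistent with their $j$-th columns. Each of these concepts errs on at most $\rho$ entries of column $j$ of $S$, so $d_S(c'_j,c''_j)\le2\rho$. Hence $\pi^S_{3\rho}(c'_j)=\pi^S_{3\rho}(c''_j)$.

By Steps 2 and 3, $F(S')$ is determined by $S$ and $T(S')$. By Step 1, it takes at most $L$ values.

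**Privacy and accuracy.** Lemma 3 gives an $(\epsilon,\delta)$-DP algorithm. By (7), with probability at least $1-\beta/2$ every output concept makes at most
$$\alpha n/4+4\Lambda\rho+2\tau\le\alpha n/4+5\Lambda\rho\le\alpha n/2$$
errors on its column. The generalisation bound holds for all pairs of concepts at once, so it needs no union bound over the tasks. The learner is therefore $(\alpha,\beta)$-accurate for every $k$. ∎

### A.3 Proof for Theorem 3

Under the uniform distribution on $q$ points, the $q$ thresholds form a $(1/q)$-connected set of diameter $(q-1)/q$. A class containing them has $\Lambda\ge q-1$. This shows that $\ell=\infty$ implies $\Lambda=\infty$. It also shows that the class of $2^\ell$ thresholds, whose Littlestone dimension is $\ell$, has $\Lambda\ge2^\ell-1$.

Now let $\ell<\infty$, and suppose that $\Lambda>3\cdot4^t$ for an integer $t\ge\ell$. We show that $t=O(\ell)$. Call the distance between the ends of a path of concepts its *span*. For some $D$ and $\eta$, there is a path with steps at most $\eta$ and span at least $3\cdot4^t\eta$.

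**A tree of subpaths.** Consider a subpath with first concept $a$ and span $s\ge12\eta$. Let $A$ be the set on which its ends disagree. Along the subpath, the quantity
$$g(c)=D(\{x\in A:c(x)\ne a(x)\})$$
goes from $0$ to $s$ and changes by at most $\eta$ at each step. Let the left child be the longest prefix on which $g\le s/3$. Let the right child be the longest suffix on which $g\ge2s/3$. Both have span at least $s/3-\eta\ge s/4$. Starting from the whole path, we can therefore build a complete binary tree of depth $t$.

**A tree of points.** At each internal node, draw a point $x$ from $D$ conditioned on that node's set $A$. Label the left edge $a(x)$ and the right edge $1-a(x)$.

For each leaf, fix a concept in its subpath. This concept disagrees with each label on the leaf's branch with probability at most $1/3$. By Markov's inequality, it has at most $2t/5$ disagreements with probability at least $1/6$. So for some choice of the points, at least $2^t/6$ branches are matched by a concept up to $2t/5$ disagreements.

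Each such branch can be reconstructed from an expert that simulates its concept, together with the positions of the disagreements. By Hoeffding's inequality, there are at most $2^te^{-t/50}$ possible sets of positions. Hence
$$2^t/6\le(et/\ell)^\ell\,2^te^{-t/50}.$$
This forces $t=O(\ell)$, and so $\Lambda\le2^{O(\ell)}$.

**The equivalence.** Let $\delta=1/(10n^2)$. By the lower bound of Theorem 2, any $n$ as in condition 2 satisfies $ne^\epsilon/\Lambda\ge1-\beta-n\delta\ge2/5$. Thus $\Lambda$ is finite and $n=\Omega(\Lambda)$. Conversely, if $\Lambda$ is finite, the upper bound shows that some $n=O(\Lambda^6\log^2(2\Lambda))$ works. Combining these facts with the bounds on $\Lambda$ above proves both the equivalence and the worst-case estimate. ∎

### A.4 Proof for Theorem 4

Let $X=\{1,\dots,w\}\times\mathbb F_2^w$, and call the first coordinate of a point its *block*. The class consists of the concepts
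$$c_{u,t}(b,z)=\langle u,z\rangle\cdot\mathbf 1\{b\le t\},\qquad u\in\mathbb F_2^w,\quad0\le t\le w .$$

A running intersection of concepts is the product of an initial segment of blocks and a possibly empty affine subspace of dimension at most $w-1$. Each factor shrinks at most $w$ times, so Lemma 4(b) gives $\Lambda\le4w$. The class shatters $w$ points, so $\Lambda\ge w$.

Suppose that $N\le n=\lfloor w^2/10\rfloor$, and let $D$ be uniform on $X$. For each $u\ne0$, the path $K_u=(c_{u,0},\dots,c_{u,w})$ has span $1/2$. Its radius is therefore at least $1/4>\alpha$.

Draw $k$ random targets from every $K_u$, and run the learner on all $k(2^w-1)$ tasks. Lemma 2 applies to each path after conditioning on the targets from the other paths, because appending their labels row by row preserves privacy. Let $G_b$ be the set of $u\ne0$ for which the edge $\{c_{u,b-1},c_{u,b}\}$ is resolved. Consider the following three events.

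1. Every $u\ne0$ lies in some $G_b$. By Lemma 2(a), this has probability at least $1-\beta$.
2. For every $b$ and every $u\in G_b$, some example $(b,z)$ has $\langle u,z\rangle=1$. By Lemma 2(b) with $s=0$, the probability of this tends to one as $k\to\infty$.
3. Every block contains at most $w/5$ examples. This fails with probability at most $we^{-w/30}$.

For the example $x_i=(b,z)$, let $U_i$ be the set of $u\in G_b$ that are orthogonal to the vectors of all earlier examples in block $b$. Call $i$ *exposed* if $|U_i|\ge2^{w/2}$ and fewer than a quarter of the elements of $U_i$ are orthogonal to $z$.

**When all three events hold, some index is exposed.** Choose $b$ with $|G_b|\ge(2^w-1)/w$, and suppose that no index is exposed. By induction, for large $w$, the number of $u\in G_b$ orthogonal to the first $q\le w/5$ examples of the block is at least
$$4^{-q}(2^w-1)/w\ge2^{w/2}.$$
Some $u\in G_b$ is then orthogonal to all examples of the block. This contradicts event 2.

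**Privacy makes exposure unlikely.** Run the learner with row $i$ replaced by an independent copy, but continue to test exposure at the original point $x_i=(b,z)$. Given $b$, the set $U_i$ is now independent of $z$. For distinct nonzero $u$, the bits $\langle u,z\rangle$ are fair and pairwise independent. Chebyshev's inequality bounds the probability of exposure by $4\cdot2^{-w/2}$. By privacy, its probability in the original experiment is at most $4e^\epsilon2^{-w/2}+\delta$.

Summing over $i$ and letting $k\to\infty$ gives
$$\tfrac12\le1-\beta\le we^{-w/30}+4en2^{-w/2}+n\delta .$$
Since $n\delta\le1/10$, this is false for large $w$. ∎

### A.5 Proof of Lemma 1

Two distinct concepts give $\Lambda\ge1$. On a shattered set of $q$ points with the uniform distribution, flipping one label at a time gives $\Lambda\ge q$.

Suppose $c_1,\dots,c_q$ are dually shattered. Choose $x_1,\dots,x_{q-1}$ with $c_j(x_i)=\mathbf 1\{j>i\}$. The uniform distribution on these points gives $\Lambda\ge q-1$.

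Every finite set satisfies $\operatorname{diam}/2\le\operatorname{rad}\le\operatorname{diam}$. An $\eta$-connected set of radius greater than $\alpha$ therefore has $\alpha<\Lambda\eta$. This proves $\Lambda_\alpha\le\Lambda/\alpha$.

For the remaining claims, let $K$ be $\eta$-connected with diameter $s>0$. Let $A$ be the disagreement set of a pair attaining the diameter. Take any $s'\in[s,1]$ with $s'>2\alpha$. Multiply $D$ by $s'/s$ on $A$, and scale it down outside $A$ so that the total mass is one. Under the new distribution, $K$ is $(\eta s'/s)$-connected and has radius at least $s'/2>\alpha$. Hence
$$\Lambda_\alpha\ge\frac s{\eta s'}.$$

Taking $s'=1$ proves $\Lambda\le\Lambda_\alpha$. If $\eta<1/\Lambda_\alpha$, the choice $s'=s$ cannot be admissible, so $s\le2\alpha$. Letting $s'\downarrow2\alpha$ then proves (b). ∎

### A.6 Proof of Lemma 2

Fix an order on $K$. Let $g_j$ be the first element of $K$ with $d_D(h_j,g_j)>\alpha$. It exists because the radius of $K$ exceeds $\alpha$. For $g,c\in K$, put
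$$\nu(g,c)=|\{j:g_j=g,\ c_j=c\}| .$$
We call the edge $\{a,a'\}$ *resolved* if $|\nu(g,a)-\nu(g,a')|\ge k/|K|^3$ for some $g\in K$.

(a) Some pair $(g,c)$ has $\nu(g,c)\ge k/|K|^2$. If all hypotheses are accurate, then $\nu(g,g)=0$. The tree path from $g$ to $c$ has fewer than $|K|$ edges, so one of them is resolved.

(b) Fix $e=\{a,a'\}$. Form a dataset $\bar S$ from the same points as the original dataset $S$, with every target $a'$ replaced by $a$. Run the algorithm on $\bar S$, but compute $\nu$ with the original targets.

Condition on the points, the modified targets and the output. Each task with modified target $a$ originally had target $a$ or $a'$, independently and with equal probability. So $\nu(g,a)-\nu(g,a')$ is a sum of at most $k$ independent fair signs. By Chebyshev's inequality and a union bound over $g$, the edge is resolved in this experiment with probability at most $|K|^7/k$.

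The datasets $S$ and $\bar S$ differ only in rows whose point lies in $X_e$. When there are at most $s$ such rows, iterating Definition 1 gives, for every event $O$,
$$\mathbb P[\mathcal A(S)\in O]\le e^{\epsilon s}\big(\mathbb P[\mathcal A(\bar S)\in O]+s\delta\big).$$
Apply this for fixed points and targets, with $O$ the set of outputs for which $e$ is resolved. Averaging over the points and targets completes the proof. ∎

### A.7 Proof of Lemma 3

Put $\lambda=\gamma\epsilon$ and $\mu=(1-2\gamma)\epsilon$, so that $\lambda\le\mu$ and $\mu+2\lambda=\epsilon$. By the choice of $\tau$,
$$Le^{-\lambda\tau}\le\min\{\lambda,\beta/4\}.\tag{8}$$

For a value $f$ of $F$, define its *cost*
$$t_S(f)=\min\{\operatorname{dist}(S,S'):S'\text{ realisable},\ F(S')=f\}.$$
Add a symbol $\bot$ whose cost is always $\tau$. Costs change by at most one between neighbouring datasets. Define the weights
$$W(t)=\begin{cases}e^{-\lambda t}&t\le2\tau,\\ e^{-2\lambda\tau-\mu(t-2\tau)}&2\tau<t\le\rho,\\ 0&t>\rho.\end{cases}$$
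The algorithm outputs $f$ with probability $W(t_S(f))/Z_S$, where $Z_S$ is the total weight. It replaces $\bot$ by a fixed default output. At most $L$ values besides $\bot$ have positive weight, and $Z_S\ge e^{-\lambda\tau}$.

**Privacy:** Let $S$ and $S'$ be neighbours. A value with $t_{S'}(f)<2\tau$ satisfies $W(t_{S'}(f))\le e^\lambda W(t_S(f))$. By (8), the other values contribute at most $Le^{-2\lambda\tau}\le\lambda Z_S$ to $Z_{S'}$. Hence
$$Z_{S'}\le(e^\lambda+\lambda)Z_S\le e^{2\lambda}Z_S .$$

A value with $t_S(f)<\rho$ satisfies $W(t_S(f))\le e^\mu W(t_{S'}(f))$. Its probability under $S$ is thus at most $e^{\mu+2\lambda}=e^\epsilon$ times its probability under $S'$. The values with $t_S(f)=\rho$ have total probability at most
$$Le^{-\lambda\tau}e^{-\mu(\rho-2\tau)}\le\delta .$$
So the algorithm is $(\epsilon,\delta)$-DP.

**Utility:** If $S$ is realisable, then $F(S)$ has cost zero, and so $Z_S\ge1$. By (8), the probability of drawing $\bot$ or a value of cost greater than $2\tau$ is at most $e^{-\lambda\tau}+Le^{-2\lambda\tau}\le\beta/2$. ∎
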